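# SHARP LEARNING RATES FOR PI-SIGMA NEURAL NETWORKS WITH SMOOTHING $L_{1/2}$ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the learning rate of the offline gradient method with smoothing $L_{1/2}$ regularization must depend on the initial weights of a pi-sigma neural network. For $n$ summation nodes and initial weights of size $R$, descent arguments need a learning rate of order $R^{-(2n-2)}$. For saturating activation functions we prove that order $R^{-(n-2)}$ suffices, for every training set and without assuming bounded weights. In particular, one learning rate serves all initial weights of a second-order network. If the activation function is also analytic, the weights converge with no assumption on the stationary set. The exponent $n-2$ is optimal: for $n\ge3$ and generic inputs, a learning rate larger by a constant factor admits exponentially divergent weights. The saturation condition is optimal as well.

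**Key words:** *pi-sigma neural network, offline gradient method, smoothing $L_{1/2}$ regularization, large learning rate, boundedness, convergence*

## 1. Introduction

A pi-sigma neural network (PSNN), due to Shin and Ghosh [14], applies an activation function to a product of $n$ linear forms in the input. Its weights can be pruned with the $L_{1/2}$ regularizer [19]. Smoothed versions of this regularizer were analysed for feedforward networks in [18] and for sigma-pi-sigma networks in [9].

Mohamed, Wu and Liu [11, Theorem 5] treated the offline gradient method with this penalty for PSNNs. They showed that the error decreases and its gradient tends to zero, assuming that the outputs of the summation nodes stay bounded during training. The admissible learning rate depends on that assumed bound, and their argument makes it decay like the power $-(2n-2)$ of the bound. For convergence of the weights they also assume a finite stationary set. Boundedness and convergence of an online method with a smoothed group lasso penalty are studied in [4].

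General results remove some of these hypotheses. The penalized error is coercive, so a descent method has bounded iterates, and the Łojasiewicz inequality can replace finiteness of the stationary set [1, 3]. This route still needs the error to decrease at every step. For initial weights of size $R$, that forces a learning rate $O(R^{-(2n-2)})$ (see Section 4.1). Recent guarantees for general networks [12, 16] also rest on descent, and [12] has the same exponent for depth $n$.

Convergence without descent has been studied in detail for models with two factors. For matrix factorization the learning rate can exceed the descent threshold by a constant factor [15]. The critical rate for scalar factorization is known exactly and has order $R^{-2}$ [8]. Objectives $\ell(xy)$ in two scalar variables are treated in [2, 5, 17]. These results do not cover products of $n$ linear forms on an arbitrary training set.

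We prove that, for a saturating activation function, the critical learning rate has order $R^{-(n-2)}$. This exceeds the descent threshold by the unbounded factor $R^n$. The error is not a Lyapunov function in this range. We use instead a norm adapted to the hyperplanes orthogonal to the inputs. Its construction is borrowed from the work of Graf [6] and Yafaev [20] on many-body scattering. We show that it is insensitive to the large steps which the method takes near those hyperplanes. The matching divergence theorem comes from orbits that jump from one hyperplane to another.

Section 2 recalls the method and Section 3 states the results. Section 4 gives examples that delimit them. Section 5 contains the proofs, and Section 6 concludes.

## 2. Offline gradient method with smoothing $L_{1/2}$ regularization

### 2.1 Error function of the network

The network has $p$ input nodes and $n\ge2$ summation nodes, with weights $\omega=(\omega_1,\dots,\omega_n)$, $\omega_j\in\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean norm and
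$$B_r=\{\omega:\ \|\omega_j\|\le r\text{ for all }j\}.$$
The training samples are $(x^l,O^l)\in\mathbb R^p\times\mathbb R$, $1\le l\le L$. A zero input only adds a constant to the error, so we assume $x^l\neq0$ and put $u^l=x^l/\|x^l\|$. For an activation function $g$, let
$$P_l(\omega)=\prod_{j=1}^n(\omega_j\cdot x^l),\qquad \varphi_l(t)=\tfrac12(O^l-g(t))^2,\qquad \bar E(\omega)=\sum_{l=1}^L\varphi_l(P_l(\omega)).\tag{1}$$
With $\delta_l=\varphi_l'$, the gradient with respect to $\omega_j$ is
$$\nabla_j\bar E(\omega)=\sum_{l=1}^L\delta_l(P_l)\prod_{k\ne j}(\omega_k\cdot x^l)\,x^l.\tag{2}$$
When $\omega_j\cdot x^l\ne0$, the $l$-th term of this sum equals
$$\frac{P_l\,\delta_l(P_l)}{\omega_j\cdot u^l}\,u^l.\tag{3}$$

### 2.2 Error function with smoothing regularization

For $0<a\le1$, the smoothing function of [11] is
$$f(t)=\begin{cases}|t|,&|t|\ge a,\\ -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}8,&|t|<a.\end{cases}\tag{4}$$
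It is even, convex and $C^2$. It satisfies $|f'|\le1$, $f''\le 3/(2a)$ and $\max\{|t|,3a/8\}\le f(t)\le\max\{|t|,a\}$. Hence $F=f^{1/2}$ satisfies
$$F''\le F''(0)=M:=\frac{\sqrt6}{2a^{3/2}},\qquad |F'|\le Ma,\qquad F'(t)=\frac{\operatorname{sgn}t}{2|t|^{1/2}}\ \text{ for }|t|\ge a.\tag{5}$$
For $\lambda>0$, the regularized error is
$$E(\omega)=\bar E(\omega)+\lambda\sum_{j=1}^n\sum_{i=1}^pF(\omega_{ji}).\tag{6}$$
The offline gradient method with learning rate $\eta>0$ is
$$\omega^{m+1}=T(\omega^m),\qquad T(\omega)=\omega-\eta\nabla E(\omega).\tag{7}$$

## 3. Main results

We use the following conditions.

**(A1)** $g$ is twice differentiable, and $g,g',g''$ are bounded.

**(A2)** $|t|^{1-1/(2n)}g'(t)\to0$ as $|t|\to\infty$.

**(A3)** Either $g$ is real analytic, or $E$ has at most countably many stationary points in some closed set containing all $\omega^m$.

Condition (A1) is the hypothesis on $g$ in [11]. The logistic function, $\tanh$, $\arctan$ and the Gaussian satisfy (A1)–(A3) for every $n$.

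**Theorem 1.** *Assume (A1) and (A2). There is $c>0$, depending only on $n$, $g$ and the samples, and there are $C,\rho\ge1$, depending also on $\lambda$, with the following property. Let $0<a\le 1$, $R\ge1$, $\omega^0\in B_R$, and*
$$0<\eta<\frac2{M\lambda+C},\qquad \eta R^{\,n-2}\le c.\tag{8}$$
*Put $m_0=\lceil 12R^{3/2}/(\eta\lambda)\rceil$. Then the sequence (7) satisfies:*

*(i) $\omega^m\in B_{\max\{2R,\rho\}}$ for all $m$, and $\omega^m\in B_\rho$ for $m\ge m_0$;*

*(ii) $E(\omega^{m+1})\le E(\omega^m)$ for $m\ge m_0$, and $E(\omega^m)$ converges to some $E^*\ge0$;*

*(iii) $\sum_m\|\nabla E(\omega^m)\|^2<\infty$, and in particular $\nabla E(\omega^m)\to0$;*

*(iv) if (A3) also holds, $\omega^m$ converges to a stationary point of $E$.*

*If $tg'(t)$ is bounded, the second inequality in (8) can be weakened to $\eta R_1\cdots R_{n-2}\le c$, where $R_1\ge\dots\ge R_n$ are the numbers $\max\{1,\|\omega_j^0\|\}$ in decreasing order. In this version all three constants may depend on $\lambda$.*

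For $n=2$, condition (8) does not involve the initial weights. For $n\ge3$ the dependence on $R$ is necessary. Let $Q_l$ be the orthogonal projection onto $(x^l)^\perp$, and consider the following condition on the samples.

**(A4)** $L\ge n+1$, and $\inf g<O^l<\sup g$ for $l\le n+1$. Moreover, for each $j\le n$:

- $u^j\cdot u^{n+1}\ne0$;
- $b_j=Q_ju^{n+1}$ has no zero coordinate, and $b_j\cdot x^l\ne0$ for $l\ne j$;
- $b_j'=Q_{n+1}u^j$ has no zero coordinate, and $b_j'\cdot x^l\neq0$ for $l\ne n+1$.

For $p\ge2$, each listed requirement excludes the zero set of a nonzero polynomial in the inputs. They therefore hold on an open set of inputs of full measure.

**Theorem 2.** *Let $n\ge3$ and assume (A1), (A2) and (A4). There are $C_1,c_1,R_0>0$ and $q>1$, depending only on $n$, $g$, $\lambda$ and the samples, with the following property. If $R\ge R_0$ and $C_1R^{-(n-2)}\le\eta\le1$, then some $\omega^0\in B_R$ generates a sequence with*
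$$\|\omega_j^m\|\ge c_1Rq^m\qquad\text{for all $j$ and $m$.}$$

Fix $a$ and $\lambda$. Let $\eta^*(R)$ be the supremum of all $\bar\eta$ such that the weights converge for every $\eta\le\bar\eta$ and every $\omega^0\in B_R$. For analytic $g$ satisfying the hypotheses of Theorem 2, the two theorems give
$$cR^{-(n-2)}\le\eta^*(R)\le C_1R^{-(n-2)}\qquad\text{for all large }R.$$
Thus, with a learning rate independent of $\omega^0$, the boundedness hypothesis of [11] can be dropped for $n=2$ and cannot be dropped for $n\ge3$.

For comparison, we record what the standard descent argument gives without (A2).

**Proposition 3.** *Assume (A1). There is $C_2$, depending only on $n$, $g$, $\lambda$ and the samples, with the following property. If $R\ge1$, $\omega^0\in B_R$ and $0<\eta<2/(M\lambda+C_2R^{2n-2})$, then $\{\omega^m\}$ is bounded and (ii)–(iv) hold with $m_0=0$.*

## 4. Examples

The following exact examples show that four other features of Theorem 1 cannot be improved.

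### 4.1 The error need not decrease from the start

Let $p=L=1$, $x^1=1$, $O^1=1/2$, and let $g$ be logistic. Then $\varphi_1$ is even and strictly increasing on $[0,\infty)$, and $\delta_1(1)>0$. Take
$$\omega^0=(R^{1-n},R,\dots,R),\qquad 4R^{2-2n}/\delta_1(1)\le\eta\le1.$$
Here $P_1(\omega^0)=1$. One step gives $\omega^1_1\le-3R^{1-n}$, and $\omega_k^1=R-o(1)$ for $k\ge2$ as $R\to\infty$. So $P_1(\omega^1)\le-2$ for large $R$, while the penalty falls by at most $o(1)$. Therefore
$$E(\omega^1)-E(\omega^0)\ge\varphi_1(2)-\varphi_1(1)-o(1)>0.$$
No argument requiring descent at every step can pass the order $R^{-(2n-2)}$.

### 4.2 The saturation condition

We show that (A2) cannot be relaxed to $g'(t)=O(|t|^{-1+1/(2n)})$. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Put $r_k=2^k$ and $h_k=r_k^{1/2-n}$, and define $g$ by
$$g(0)=0,\qquad g'(t)=2\lambda\sum_{k\ge1}h_k\,\psi\Big(\frac{t-r_k^n}{h_k}\Big).$$
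This $g$ satisfies (A1) and the relaxed condition. Let $p=L=1$, $x^1=1$ and $O^1=1+\sup g$, so that $\delta_1\le-g'$. On points $(w,\dots,w)$ with $w\ge1$, the iteration is
$$w\mapsto w-\eta H(w),\qquad H(w)=\delta_1(w^n)w^{n-1}+\frac\lambda{2\sqrt w}.$$

For large $R$, choose $r=r_k\in(R/4,R/2]$, and let $3\lambda^{-1}(R/4)^{2-2n}\le\eta\le1$. Put $s=(r^n+h_k)^{1/n}$, so that $s-r\le r^{3/2-2n}$. We have $H(r)\le-3\lambda/(2\sqrt r)$, and $H(w)=\lambda/(2\sqrt w)$ on $[s,3r/2]$.

For $y\in[r,s]$, let $z=z(y)>y$ be the unique solution of $z-\eta\lambda/(2\sqrt z)=y$. It depends continuously on $y$, and $z\le3r/2$ for large $R$. Hence $z-y\ge\eta\lambda/(3\sqrt r)\ge s-r$. So $z\in[s,3r/2]$, and the iteration sends $z$ to $y$.

The function $H(y)+H(z(y))$ is negative at $r$ and positive at $s$. At one of its zeros, the iteration also sends $y$ to $z$. This is an orbit of period two in $B_R$. For this $g$, the order $R^{-(2n-2)}$ in Proposition 3 is therefore optimal even for statement (iii).

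### 4.3 The smoothing parameter

Let $n\ge3$ and $\eta>2/(M\lambda)$, with any samples. The function $\eta\lambda F'(t)-2t$ is positive for small $t>0$ and negative for large $t$, so it has a zero $t_*>0$. By (2), $\nabla\bar E=0$ when $\omega_2=\dots=\omega_n=0$. Hence $T$ exchanges the two points with $\omega_{11}=\pm t_*$ and all other weights zero. The first bound in (8) is thus asymptotically exact as $a\to0$.

### 4.4 The length of the initial phase

Assume (A1) and (A2). Choose a unit vector $b$ with no zero coordinate and with $b\cdot x^l\neq0$ for all $l$. For a small fixed $\sigma>0$, consider the set where $\|\omega_j-Rb\|\le\sigma R$ for all $j$. For large $R$ it is disjoint from $B_\rho$. On it, $\|\nabla E\|=O(R^{-1/2})$ by (3), (5) and (11) below. The orbit of $(Rb,\dots,Rb)$ therefore needs at least a constant times $R^{3/2}/\eta$ steps to reach $B_\rho$.

## 5. Proofs

We begin with three lemmas. Put
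$$\Theta(\omega)=\sum_{l=1}^L|P_l(\omega)\,\delta_l(P_l(\omega))|,\qquad \theta(r)=\max_{B_r}\Theta.$$

**Lemma 4.** *Assume (A1). There is $K\ge1$, depending only on $n$, $g$ and the samples, such that the following hold. If $\eta\lambda M\le2$, then*
$$\|T(\omega)_j-\omega_j\|\le\eta K\prod_{k\ne j}\|\omega_k\|+2\sqrt p.\tag{9}$$
*If $r\ge1$ and $\omega,T(\omega)\in B_r$, then*
$$E(T(\omega))\le E(\omega)-\Big(\frac1\eta-\frac{M\lambda+Kr^{2n-2}}2\Big)\|T(\omega)-\omega\|^2.\tag{10}$$
*If (A2) also holds, then*
$$\theta(r)=o(r^{1/2})\qquad(r\to\infty).\tag{11}$$

*Proof.* By (A1), $\delta_l$ and $\delta_l'$ are bounded. So (9) follows from (2) and $\eta\lambda|F'|\le\eta\lambda Ma\le2$.

The Hessian of $\bar E$ is $\sum_l[\delta_l'(P_l)\nabla P_l\nabla P_l^{\mathrm T}+\delta_l(P_l)\nabla^2P_l]$, which has norm $O(r^{2n-2})$ on the convex set $B_r$. Taylor's formula and $F''\le M$ give (10).

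Finally, (A2) gives $\max_{|t|\le s}|t\delta_l(t)|=o(s^{1/(2n)})$, and $|P_l|\le\|x^l\|^nr^n$ on $B_r$. This proves (11). □

Let $\mathcal U$ consist of $u^1,\dots,u^L$ and the coordinate vectors of $\mathbb R^p$. The next lemma is the form of the Graf–Yafaev construction [6, 20] that we need.

**Lemma 5.** *There are a norm $N$ on $\mathbb R^p$ and $\varepsilon\in(0,1)$, depending only on $\mathcal U$, such that $\|v\|\le N(v)\le2\|v\|$ for all $v$ and the following holds. For every $y\ne0$ there is $\xi\in\mathbb R^p$ with*
$$1\le\|\xi\|\le2,\qquad\xi\cdot y=N(y),\qquad\xi\cdot v\le N(v)\ \text{ for all }v,$$
*and such that, for $u\in\mathcal U$ and $\|w-y\|\le\varepsilon\|y\|$,*
$$u\cdot\xi\ne0\quad\Longrightarrow\quad\operatorname{sgn}(u\cdot\xi)\,(u\cdot w)\ge\varepsilon\|y\|.\tag{12}$$

*Proof.* Let $\mathcal X$ be the finite family consisting of $\mathbb R^p$ and all intersections of hyperplanes $u^\perp$, $u\in\mathcal U$. Write $\Pi_X$ for the orthogonal projection onto $X$. Let $\gamma\in(0,1]$ be the least nonzero value of $\|\Pi_Xu\|$ for $X\in\mathcal X$ and $u\in\mathcal U$. Define
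$$\tau=\frac\gamma4,\qquad\varepsilon=\frac{\tau^p}4,\qquad\mu_d=(1+\tau^{2d})^{1/2},\qquad N(v)=\max_{X\in\mathcal X}\mu_{\dim X}\|\Pi_Xv\|.$$
Since $1\le\mu_d\le\sqrt2$, this is a norm with the stated bounds.

Given $y\ne0$, let $X$ attain the maximum in $N(y)$. Put $d=\dim X\ge1$, $z=\Pi_Xy\neq0$ and $\xi=\mu_dz/\|z\|$. The first three properties of $\xi$ are immediate. Since $\|y\|^2\le N(y)^2=(1+\tau^{2d})\|z\|^2$, we have
$$\|y-z\|\le\tau^d\|z\|,\qquad\|z\|\ge\|y\|/2.$$

Suppose that $u\cdot\xi\ne0$. Then $Y=X\cap u^\perp\in\mathcal X$ has dimension $d-1$, and $\Pi_Xu$ spans its orthogonal complement in $X$. The choice of $X$ gives $\mu_{d-1}\|\Pi_Yy\|\le\mu_d\|z\|$. Therefore
$$\frac{(u\cdot z)^2}{\|\Pi_Xu\|^2}=\|z\|^2-\|\Pi_Yy\|^2\ge\frac{\tau^{2d-2}(1-\tau^2)}{1+\tau^{2d-2}}\|z\|^2\ge\frac{\tau^{2d-2}}4\|z\|^2.$$
As $\|\Pi_Xu\|\ge4\tau$, this yields $|u\cdot z|\ge2\tau^d\|z\|$. Hence
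$$\operatorname{sgn}(u\cdot\xi)(u\cdot y)\ge\tau^d\|z\|\ge2\varepsilon\|y\|,$$
and (12) follows. □

The key step is to apply Lemma 5 at the new iterate. The resulting estimate has no term quadratic in the step length.

**Lemma 6.** *Let $w=\omega_j$ and $y=T(\omega)_j$. Suppose that*
$$\varepsilon\|y\|\ge1,\qquad\|y-w\|\le\varepsilon\|y\|,\qquad\Theta(\omega)\le\frac{\varepsilon\lambda}{12}\|y\|^{1/2}.\tag{13}$$
*Then $N(y)^{3/2}\le N(w)^{3/2}-\eta\lambda/4$.*

*Proof.* Take the vector $\xi$ that Lemma 5 assigns to $y$. Samples with $\xi\cdot u^l=0$ contribute nothing to $\xi\cdot\nabla_j\bar E$. The others satisfy $|w\cdot u^l|\ge\varepsilon\|y\|$ by (12). So (3) gives
$$|\xi\cdot\nabla_j\bar E(\omega)|\le\frac{2\Theta(\omega)}{\varepsilon\|y\|}\le\frac\lambda{6\|y\|^{1/2}}.$$
If $\xi_i\ne0$, then (12) shows that $w_i$ has the sign of $\xi_i$ and $|w_i|\ge1\ge a$. Also $|w_i|\le2\|y\|$. By (5),
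$$\sum_i\xi_iF'(w_i)\ge\frac{\sum_i|\xi_i|}{2(2\|y\|)^{1/2}}\ge\frac1{3\|y\|^{1/2}}.$$
Combining these bounds and using $\|y\|\le N(y)$, we obtain
$$N(y)=\xi\cdot w-\eta\,\xi\cdot\nabla_jE(\omega)\le N(w)-\frac{\eta\lambda}{6N(y)^{1/2}}.$$
By convexity of $t^{3/2}$,
$$N(w)^{3/2}-N(y)^{3/2}\ge\tfrac32N(y)^{1/2}\big(N(w)-N(y)\big)\ge\eta\lambda/4.\qquad\square$$

We prove Theorem 1 one statement at a time.

**Proof of (i) of Theorem 1.** By (11), we can choose $\rho\ge8\sqrt p/\varepsilon$ such that $\theta(4r)\le\varepsilon\lambda r^{1/2}/12$ for all $r\ge\rho/2$. Set
$$c=\frac\varepsilon{2^{n+1}K},\qquad C=K\rho^{2n-2},\qquad S=\max\{2R,\rho\}.$$
Then
$$\eta KS^{n-2}\le\varepsilon/8.\tag{14}$$
For $S=2R$ this is the second inequality in (8). For $S=\rho$, the first inequality gives $\eta K\rho^{n-2}<2\rho^{-n}\le\varepsilon/8$.

Let $V_m=\max_jN(\omega_j^m)$. We claim that
$$V_m\le S\ \text{ and }\ V_{m+1}>\rho\quad\Longrightarrow\quad V_{m+1}^{3/2}\le V_m^{3/2}-\eta\lambda/4.\tag{15}$$
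If $V_m\ge2V_{m+1}$, this holds because $V_{m+1}\ge1$ and $\eta\lambda<2/M<2$. Otherwise, choose $j$ so that $y=\omega_j^{m+1}$ has $N(y)=V_{m+1}$. Then $\|y\|\ge\max\{\rho/2,V_m/4\}$, and in particular $\varepsilon\|y\|\ge1$. By (9) and (14),
$$\|y-\omega_j^m\|\le\frac\varepsilon8V_m+\frac{\varepsilon\rho}4\le\varepsilon\|y\|.$$
Moreover $\Theta(\omega^m)\le\theta(4\|y\|)\le\varepsilon\lambda\|y\|^{1/2}/12$. Thus (13) holds, and Lemma 6 proves (15).

Since $V_0\le2R$, induction gives $V_{m+1}\le\max\{V_m,\rho\}\le S$ for all $m$. If $V_m>\rho$, then all earlier values also exceed $\rho$. In that case (15) gives $0<(2R)^{3/2}-m\eta\lambda/4$, so $m<m_0$. This proves (i) under (8).

Now suppose that $tg'(t)$ is bounded and only the weakened condition holds. Then $\Theta$ is bounded. Enlarge $\rho$ so that $\sup\Theta\le\varepsilon\lambda(\rho/2)^{1/2}/12$, keep $C=K\rho^{2n-2}$, and take $c=\varepsilon/(8K(2\rho)^{n-2})$. Number the nodes so that $R_j=\max\{1,\|\omega_j^0\|\}$. Put $r_j=2\rho R_j$ for $j<n$ and $r_n=r_{n-1}$. Then $\eta Kr_1\cdots r_{n-2}\le\varepsilon/8$.

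We show by induction that $N(\omega_j^m)\le r_j$ for all $j$. This is clear for $m=0$. If it holds at step $m$, then (9) gives
$$\|\omega_j^{m+1}-\omega_j^m\|\le\varepsilon r_{n-1}/8+\varepsilon\rho/4\le\varepsilon r_j/4.$$
If $N(\omega_j^{m+1})>r_j$, then $\|\omega_j^{m+1}\|>r_j/2\ge\rho$, so (13) holds. Lemma 6 would give $N(\omega_j^{m+1})<N(\omega_j^m)\le r_j$, a contradiction.

It follows that $\eta K\prod_{k\ne j}\|\omega_k^m\|\le\varepsilon V_m/8$ for all $j$ and $m$. This bound was the only use of (14), so (15) and (i) follow as before.

**Proof of (ii) and (iii) of Theorem 1.** Put $\beta=1/\eta-(M\lambda+C)/2>0$. For $m\ge m_0$, statement (i) and (10) give
$$E(\omega^m)-E(\omega^{m+1})\ge\beta\|\omega^{m+1}-\omega^m\|^2=\beta\eta^2\|\nabla E(\omega^m)\|^2.\tag{16}$$
Since $E\ge0$, this proves (ii). Summing over $m\ge m_0$ proves (iii).

**Proof of (iv) of Theorem 1.** The sequence is bounded and its steps tend to zero. By Ostrowski's theorem [13], the accumulation points of such a sequence form a connected set. They are stationary by (iii). Under the second alternative in (A3) this connected set is countable, hence a single point.

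For analytic $g$ we follow the argument of [1]. Let $\omega^*$ be an accumulation point, so that $E(\omega^*)=E^*$. The Łojasiewicz inequality [10] states that a function $H$ analytic near $\omega^*$ satisfies $|H-H(\omega^*)|^\alpha\le A\|\nabla H\|$ near $\omega^*$, for some $\alpha\in[1/2,1)$ and $A>0$.

The hyperplanes $\omega_{ji}=\pm a$ divide the weight space into finitely many closed boxes. On each box, $E$ and its gradient agree with a function analytic near that box and with its gradient. Apply the inequality to each box containing $\omega^*$, and take the largest $\alpha$ and $A$. This gives $|E-E^*|^\alpha\le A\|\nabla E\|$ on a small ball $U$ centred at $\omega^*$.

Let $e_m=E(\omega^m)-E^*\ge0$ for $m\ge m_0$. If some $e_m$ vanishes, (16) shows that the sequence is eventually constant. Otherwise, whenever $m\ge m_0$ and $\omega^m\in U$, concavity and (16) give
$$e_m^{1-\alpha}-e_{m+1}^{1-\alpha}\ge(1-\alpha)e_m^{-\alpha}(e_m-e_{m+1})\ge\frac{(1-\alpha)\beta\eta}A\|\omega^{m+1}-\omega^m\|.$$
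Choose $k\ge m_0$ such that $\|\omega^k-\omega^*\|+Ae_k^{1-\alpha}/((1-\alpha)\beta\eta)$ is less than the radius of $U$. Summing from $k$ shows inductively that the sequence stays in $U$ and has finite length. Hence it converges to $\omega^*$. □

**Proof of Theorem 2.** Implicit constants depend only on $n$, $g$, $\lambda$ and the samples. We construct a growing reference path and then an orbit that stays close to it.

*Step 1: the reference path.* Let $\kappa_j=u^j\cdot u^{n+1}$. By (A4), $0<|\kappa_j|<1$. Since $b_j=u^{n+1}-\kappa_ju^j$ and $b_j'=u^j-\kappa_ju^{n+1}$, we have
$$Q_jb_j'=-\kappa_jb_j,\qquad Q_{n+1}b_j=-\kappa_jb_j'.$$
Start with $v_j^0=(R/2)b_j$. Suppose that $m$ is even and $v_k^m=r_kb_k$ for all $k$. Choose $j$ with the least $r_j$, and put
$$s_m=s_{m+1}=r_j,\qquad v_j^{m+1}=-\frac{r_j}{\kappa_j}b_j',\qquad v_j^{m+2}=\frac{r_j}{\kappa_j^2}b_j.$$
The other nodes stay fixed during these two steps.

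Let $\ell_m(j)=n+1$ if $m$ is odd and $j$ is the node being moved, and $\ell_m(j)=j$ otherwise. Each map $\ell_m$ is injective, and
$$Q_{\ell_m(j)}v_j^{m+1}=v_j^m\qquad\text{for all }j,m.\tag{17}$$

By induction, $\max_kr_k/\min_kr_k$ never exceeds $\max_k\kappa_k^{-2}$. Every two steps, $\prod_kr_k$ is multiplied by at least $\min_k\kappa_k^{-2}>1$. Hence $s_m\ge R/2$ and $s_m\ge c'Rq^m$ for some constants $c'>0$ and $q>1$. By (A4),
$$\|v_j^m\|,\ \|v_j^{m+1}\|,\ |v_{ji}^m|\asymp s_m,\qquad|v_j^m\cdot x^l|\asymp s_m\quad(l\ne\ell_m(j)).\tag{18}$$

*Step 2: one step backward.* Fix $m$, and write $s=s_m$ and $l_j=\ell_m(j)$. Let $y$ satisfy $\|y_j-v_j^{m+1}\|\le1$ for all $j$. We claim that, if $R_0$ and $C_1$ are large enough, there is $\omega$ with
$$T(\omega)=y,\qquad\|\omega_j-Q_{l_j}y_j\|\le K's^{-1/2}\quad\text{for all }j,\tag{19}$$
where $K'$ is a constant.

For $l\le n+1$, the function $g$ takes values on both sides of $O^l$. So $\varphi_l$ has a zero between two points where it is positive. By the mean value theorem, there are $t_l^-<t_l^+$ with $\delta_l(t_l^-)<0<\delta_l(t_l^+)$.

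Put $D_j=\|x^{l_j}\|\prod_{k\ne j}(v_k^m\cdot x^{l_j})$. The $l_j$ are distinct, so (18) gives $|D_j|\asymp s^{n-1}$. We seek $\omega$ in the form
$$\omega_j=Q_{l_j}y_j+h_j+\frac{t_j}{D_j}u^{l_j}.$$
Here $t_j\in[t_{l_j}^-,t_{l_j}^+]$, and $h_j\in(x^{l_j})^\perp$ has coordinates in $[-p^{-1/2},p^{-1/2}]$ with respect to a fixed orthonormal basis of that hyperplane. These variables range over a box of dimension $np$.

By (17), $\|\omega_j-v_j^m\|\le3$ throughout the box when $R_0$ is large. Consequently
$$\|x^{l_j}\|\prod_{k\ne j}(\omega_k\cdot x^{l_j})=D_j(1+O(s^{-1})),\qquad P_{l_j}(\omega)=t_j+O(s^{-1}).$$
Separating the sample $l_j$ in (2), we get
$$\nabla_jE(\omega)=D_j\big(\delta_{l_j}(t_j)+O(s^{-1})\big)u^{l_j}+G_j,$$
where $G_j$ collects the other samples and the penalty. By (3), (11) and (18), the other samples contribute $O(s^{-1/2})$. By (5) and (18), so does the penalty. Thus $\|G_j\|=O(s^{-1/2})$.

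The equation $T(\omega)=y$ is equivalent to the vanishing, for all $j$, of
$$Q_{l_j}\big(T(\omega)_j-y_j\big)=h_j-\eta Q_{l_j}G_j=h_j+O(s^{-1/2})$$
and
$$\frac{u^{l_j}\cdot(y_j-T(\omega)_j)}{\eta D_j}=\delta_{l_j}(t_j)+O(s^{-1})+O\big(s^{2-n}/\eta\big).$$
The first estimate uses $\eta\le1$, and the second uses $\|y_j-\omega_j\|=O(s)$. Note that $s^{2-n}/\eta\le2^{n-2}/C_1$.

For large $R_0$ and $C_1$, each of these $np$ continuous scalar functions is therefore negative on the lower face of the box for its own variable, and positive on the upper face. The Poincaré–Miranda theorem [7] states that such functions have a common zero. At that zero, $h_j=O(s^{-1/2})$ and $t_j/D_j=O(s^{1-n})$. This proves (19).

*Step 3: the orbit.* Enlarge $R_0$ so that $R_0\ge2$ and $K'\sum_ms_m^{-1/2}\le1$. Given $J$, set $\omega^J=v^J$ and apply Step 2 backward. By (17) and (19),
$$\|\omega_j^m-v_j^m\|\le\|\omega_j^{m+1}-v_j^{m+1}\|+K's_m^{-1/2}.$$
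All these distances remain at most $1$, so the construction continues down to $m=0$. Hence the nested compact sets
$$Z_J=\{\omega:\ \|T^m(\omega)_j-v_j^m\|\le1\text{ for all }j\text{ and }0\le m\le J\}$$
are nonempty. Any point of their intersection lies in $B_{R/2+1}\subset B_R$. By (18) and $s_m\ge c'Rq^m$, its orbit has the required growth when $R_0$ is large. □

**Proof of Proposition 3.** The function $\bar E$ is bounded and nonnegative, $F(t)\ge|t|^{1/2}$, and $F(\omega_{ji}^0)\le R^{1/2}$. Hence
$$\{E\le E(\omega^0)\}\subset B_{\sigma R},\qquad\sigma=\sqrt p\,(np+\lambda^{-1}\sup\bar E)^2.$$
Put $\sigma'=\sigma+2+2\sqrt p$ and $C_2=K(\sigma')^{2n-2}$. Then $\eta K(\sigma R)^{n-1}\le2$. By (9), $T$ maps this sublevel set into $B_{\sigma'R}$. By (10) with $r=\sigma'R$, the sublevel set is invariant, and (16) holds for all $m\ge0$ with some $\beta>0$. The proofs of (ii)–(iv) now apply unchanged. □

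## 6. Conclusion

For saturating analytic activation functions, the offline gradient method with smoothing $L_{1/2}$ regularization converges from all initial weights of size $R$ at learning rates of order $R^{-(n-2)}$. No hypothesis on the trajectory or the stationary set is needed. The exponent, the saturation condition, the dependence on the smoothing parameter and the order of the initial phase are all sharp.

The constants depend on the angles between the inputs and may be exponentially unfavourable in $p$, so the gain over descent concerns large $R$. We have not determined whether the divergent initial weights can have positive measure, or whether (A3) can be omitted for non-analytic activation functions.
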